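# MOMENTS, SAMPLE SIZE AND POLYNOMIAL TIME ESTIMATION OF BINARY HIDDEN VARIABLE MODELS ON A KNOWN TREE

Claude

*Autonomous unpublished manuscript*

We study the estimation of the joint distribution of $n$ manifest variables in a tree model whose tree is known, whose nodes are binary and whose conditional probabilities are unrestricted. With $N$ observations, maximum likelihood has squared Hellinger risk $O(n\log N/N)$. We construct a polynomial time estimator, not itself a member of the model, with Kullback–Leibler risk $O(n(\log N)^{16}/\sqrt N)$, uniformly over the model with its singularities and boundary. Under the bipartite planted clique conjecture, and for $N$ between $n$ and a fixed power of $n$, this is essentially the best possible. On trivalent trees, every polynomial time estimator with computable probabilities has worst-case squared Hellinger risk at least of order $\min(1,n^{1-\gamma}/\sqrt N)$, for each $\gamma>0$. Given the conjecture, estimation to a small fixed accuracy in polynomial time therefore takes $n^{2+o(1)}$ observations, although $n^{1+o(1)}$ contain enough information.

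*Key words and phrases.* Conditional independence, hidden variables, general Markov model, computational lower bounds.

## 1. Introduction

The geometry of binary tree models with hidden variables is now well understood. Settimi and Smith (2000) wrote their conditional independence statements as equations among central moments and used these to decide what the manifest distribution identifies. Zwiernik and Smith (2011) and Allman, Rhodes and Taylor (2014) went on to describe the model by equations and inequalities.

The first of these papers had a practical motive. The likelihood may have many modes, and numerical or Monte Carlo methods may miss good explanations of the data. Moment equations avoid the search, but they are exact only when the manifest distribution is known. This leaves the question of how many observations are needed by a method that is guaranteed both to succeed and to finish in reasonable time.

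In this paper we answer that question for a known tree, up to factors smaller than any power of $n$ and subject to a conjecture on planted cliques. The model has fewer than $4n$ parameters, and about $n$ observations suffice if computation is free. We prove unconditionally that about $n^2$ suffice in polynomial time (Theorem 5.1). Under the conjecture, about $n^2$ are also necessary, whatever the shape of the trivalent tree (Theorem 5.2). Under the same conjecture it follows that approximate maximum likelihood and posterior sampling are intractable for some data generated by the model itself (Corollary 6.2).

Cryan, Goldberg and Goldberg (2001) gave a polynomial time estimator for the unrestricted binary model, even when the tree is unknown. Choo, Dagan, Daskalakis and Kandiros (2023) report that its proof requires at least $n^{89}/\varepsilon^{18}$ observations for total variation error $\varepsilon$. For symmetric transition matrices and a known tree they reduce this to about $n^4/\varepsilon^2$, and they ask whether polynomial time estimation has a statistical cost. Their estimators belong to the model, while ours does not. Ours needs about $n^2/\varepsilon^4$ observations and assumes no symmetry. Our lower bound answers their question for the general binary model, but not for its symmetric submodel.

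Mossel and Roch (2006) treat nonsingular transition matrices and show that singular models with four states encode noisy parity. Foroughmand-Araabi and Goliaei (2026) study the complexity of maximum likelihood on a fixed symmetric tree for arbitrary data. When no node is hidden, about $n$ observations suffice in polynomial time [Daskalakis and Pan (2021)].

Both of our bounds concern the effect of asymmetry. In a symmetric model, linear functions of the leaves essentially suffice to detect a hidden variable [Evans, Kenyon, Peres and Schulman (2000)]. In general they do not [Mossel (2001)]. Our estimator therefore alternates linear steps, based on second moments, with nonlinear regressions. The lower bound uses hidden states that are rare.

Section 2 collects the moment inequalities that we need. In Section 3 we learn the posterior probability of a hidden variable from an observed proxy, and in Section 4 we construct such proxies. Section 5 contains the two main theorems. Section 6 draws consequences for likelihood methods and diagnostics.

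## 2. Moments of binary variables on a tree

**2.1. Models and estimators.** Call a tree $T$ *triadic* if each node has one or three neighbors. Its $n$ leaves are manifest, its other nodes are hidden, and all take values in $\{0,1\}$. The model $\mathscr M(T)$ consists of the leaf margins of the distributions that factor according to $T$, with conditional probabilities anywhere in $[0,1]$.

Every binary tree model is contained in one of this form. We attach a leaf copy to each interior manifest node, delete hidden leaves, suppress hidden nodes with two neighbors and split nodes of higher degree into identical copies.

DEFINITION 2.1. An estimator is *feasible* if it is a randomized algorithm which, given $T$ and $N$ observations, specifies a distribution $Q$ on $\{0,1\}^n$ and can then compute any $Q(x)$ within a factor $2$ with probability at least $2/3$. Both tasks must take expected time polynomial in $n$ and $N$.

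We ignore rounding errors, since polynomially many digits suffice throughout. Write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for Kullback–Leibler divergence, $I$ for mutual information and $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard bounds

$$h^2\le\min(2\,\mathrm{TV},\mathrm{KL},\chi^2),\qquad \mathrm{KL}(P\|Q)\le(2+\log\max P/Q)\,h^2(P,Q);\tag{2.1}$$

for the second see Birgé and Massart (1998). We also use the fact that a Markov kernel with two rows at total variation distance $t$ multiplies $\mathrm{KL}$ by at most $t$ [Cohen et al. (1993)]. We call this the *contraction inequality*.

In constructing the estimator we divide the sample into independent *blocks*, and $N$ denotes the size of one block, a large power of $16$. Put

$$\delta=N^{-1/2},\qquad \ell=\log_2N,$$

and assume $n\delta\le\ell^{-4}$. This assumption is removed in the proof of Theorem 5.1. Each stage uses blocks not used by the stages on which it depends.

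The letters $C,c$ denote positive absolute constants. *With high probability* means with probability at least $1-N^{-D}$, where the constant $D$ can be made as large as we wish by increasing $C$. Only polynomially many such statements are used, so we may suppose that they hold together.

Our estimator will be bounded below by a positive constant depending on $n$ and $N$, so its risk is continuous in the true distribution. In analyzing it we may therefore assume that all variances and edge correlations are nonzero.

**2.2. Conditional independence and explained variance.** Let $H$ be binary, with mean $\pi$ and variance $\nu$. For a discrete variable $X$ put $M=\mathbb E(H|X)$ and

$$r(X,H)=\operatorname{Var}(M)/\nu,\qquad t(X,H)=\mathbb E|M-\pi|/(2\nu).$$

Then $r$ is the $\chi^2$ divergence of the law of $(X,H)$ from the product of its margins, and $2\nu t$ is the corresponding total variation distance. Also $t$ is the total variation distance between the two conditional laws of $X$.

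For indicators $F,G$ put $\sigma_F^2=\operatorname{Var}(F)+\delta$ and

$$\alpha(F,H)=\frac{\operatorname{Cov}(F,H)}{\sigma_F\sqrt\nu},\qquad \rho(F,G)=\frac{\operatorname{Cov}(F,G)}{\sigma_F\sigma_G}.$$

Conditional expectations given a binary variable are linear. As in equation (2.7) of Settimi and Smith (2000), this gives

$$\rho(F,G)=\alpha(F,H)\alpha(G,H)\quad\text{if }F\perp\!\!\!\perp G\mid H.\tag{2.2}$$

Similarly, if $H'$ is binary, $X\perp\!\!\!\perp H'\mid H$ and $F$ is a function of $X$, then

$$\alpha(F,H')=\alpha(F,H)\operatorname{Corr}(H,H'),\qquad r(X,H')=r(X,H)\operatorname{Corr}(H,H')^2.\tag{2.3}$$

LEMMA 2.1. *Suppose $X\perp\!\!\!\perp X'\mid H$, and put $r=r(X,H)$, $r'=r(X',H)$. Then*

$$r((X,X'),H)\le r+r'+5rr'/\nu .$$

EXAMPLE (A rare hidden state). Let $\pi$ be small. Suppose that each of $X,X'$ equals one whenever $H=1$, and with probability $\sqrt\pi$ when $H=0$. Then $r$ and $r'$ are about $\sqrt\pi$, but the pair explains about half the variance of $H$. Thus the last term in Lemma 2.1 is needed, and the product $XX'$ is far more informative than any linear combination.

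Let $\hat\sigma_F$ and $\hat\rho$ be the sample versions computed from one block. Let $\tilde F$ be $F$ minus its sample mean, divided by $\hat\sigma_F$.

LEMMA 2.2. *With high probability, $\hat\sigma_F/\sigma_F\in[0.95,1.05]$, $|\mathbb E\tilde F|\le C\ell\delta$ and*

$$|\hat\rho(F,G)-\rho(F,G)|\le|\rho(F,G)|/4+C\ell\delta .$$

A *predictor* of $H$ is a function $f$ of $X$ with values in $[0,1]$. Its *excess loss* is $R(f)=\mathbb E\,\mathrm{kl}(M\|f)$, where $\mathrm{kl}$ is the divergence between Bernoulli laws. Its *level sets* are the indicators of $\{f>s\}$ and $\{f<s\}$ for $s\in\delta^4\mathbb Z\cap[0,1]$.

An *$\varepsilon$-modification* of $X$ relative to $H$ is a variable $X'$, generated from $H$, such that the laws of $(X,H)$ and $(X',H)$ are within $\varepsilon$ in total variation. The next lemma says that, after a small modification, one level set of a good predictor accounts for the explained variance up to logarithmic factors.

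LEMMA 2.3. *Suppose $\nu\ge\delta$ and $\varepsilon\ge\ell^4\delta$. Let a list of polynomially many predictors contain one with $R(f)\le\varepsilon$.*

(i) *There are a level set $F$ of $f$ and a $C\varepsilon$-modification $X'$ of $X$ such that*

$$r(X',H)\le C\{\ell^2\alpha(F,H)^2+\varepsilon\}.\tag{2.4}$$

(ii) *Suppose we are given polynomially many indicators $G$, called instruments, each independent of $X$ given $H$, and that one has $\alpha(G,H)^2\ge\delta$. Maximize $|\hat\rho(F,G)|$ over the level sets $F$ of all the predictors and over all instruments $G$. With high probability the chosen $F$ satisfies* (2.4).

The three lemmas are proved in the Appendix.

## 3. Learning a hidden variable from a proxy

A *branch* is a rooted tree whose leaves are manifest and whose other nodes have two children, together with a binary variable $H$, the *stem*, attached above its top node. The joint law is Markov on this tree. The stem may be a copy of the top node.

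We write $H_v$ for the variable at node $v$, $X_v$ for the vector of leaves at or below $v$, and $m_v$ for their number. For the whole branch we write $X$ and $m$.

Name the children of $v$ so that $m_{v^+}\ge m_{v^-}$. The edges from $v$ to $v^+$ form disjoint *heavy paths* [Sleator and Tarjan (1983)]. The *level* of such a path is the number of other edges between it and the top. It is at most $\log_2m\le\ell/2$.

DEFINITION 3.1. The *gain* of a variable $Y$ is $\Delta=|\mathbb E(Y|H=1)-\mathbb E(Y|H=0)|$. We call $Y$ *admissible* for $H$ if $\mathbb EY^2\le1$, $|Y|\le1/(\delta\ell^2)$ and $\Delta\le1$.

**3.1. Combining two predictors.** A *grid kernel* is a $2\times2$ stochastic matrix $\kappa$ with entries in $\delta\mathbb Z\cap[\delta,1-\delta]$. Put $\kappa f=\kappa(1|1)f+\kappa(1|0)(1-f)$. A *rule* consists of two grid kernels and two numbers $b_0,b_1\in\delta\mathbb Z\cap[\delta,1]$. With $g^\pm=\kappa^\pm f^\pm$, it produces

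$$\Psi(f^+,f^-)=\delta+(1-2\delta)\frac{g^+g^-/b_1}{Z},\qquad Z=\frac{g^+g^-}{b_1}+\frac{(1-g^+)(1-g^-)}{b_0}.$$

LEMMA 3.1. *Let $X^+,H^+,H,H^-,X^-$ be a Markov chain whose three middle variables are binary. Put $\theta^\pm=|\mathbb E(H|H^\pm=1)-\mathbb E(H|H^\pm=0)|$. For each predictor $f^-(X^-)$ of $H^-$ there is a rule $\Psi$ such that, for every predictor $f^+(X^+)$ of $H^+$,*

$$R(\Psi(f^+,f^-))\le\theta^+R(f^+)+\theta^-R(f^-)+C\delta ,$$

*where the left side refers to the prediction of $H$ from $(X^+,X^-)$.*

PROOF. Choose $\kappa^\pm$ entrywise at least $1-4\delta$ times the conditional law of $H$ given $H^\pm$. By the contraction inequality, as predictors of $H$,

$$R(g^\pm)\le\theta^\pm R(f^\pm)+C\delta.\tag{3.1}$$

Obtain $b_1$ and $b_0$ by rounding $\mathbb Eg^-$ and $1-\mathbb Eg^-$ upward. Then $Z$ has mean at most one under the product of the laws of $X^+$ and $X^-$. By Jensen's inequality, $\mathbb E\log Z\le I(X^+;X^-)$.

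Writing $\mathrm{Ent}$ for entropy, we also have $\mathbb E\log b_H\le-\mathrm{Ent}(H)+2\delta$ and

$$\mathrm{Ent}(H|X^+,X^-)=\mathrm{Ent}(H|X^+)+\mathrm{Ent}(H|X^-)-\mathrm{Ent}(H)+I(X^+;X^-).$$

Excess loss is expected logarithmic loss minus conditional entropy. Hence $g^+g^-/(b_1Z)$ has excess loss at most $R(g^+)+R(g^-)+2\delta$. The final shrinkage adds at most $C\delta$. □

**3.2. Regression along the tree.** Applying Lemma 3.1 at every node meets two difficulties. The hidden variables are not available as responses, and a deep tree cannot be given a new block at each node. For the first we use a loss corrected for noisy responses, as in Natarajan, Dhillon, Ravikumar and Tewari (2013), and try every possible correction. For the second we run exponential weighting [Cesa-Bianchi and Lugosi (2006)] at all nodes of a heavy path at once.

THEOREM 3.2. *From $\ell$ blocks of observations on $(X,Y)$ one can compute in polynomial time a list of at most $N^C$ predictors of the stem. If $Y$ is admissible for $H$, and is independent of all other variables of the branch given $H$, then with high probability one of them satisfies*

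$$\Delta\,R(f)\le C\ell^2m\delta .$$

PROOF. For $y=(y_0,y_1)\in(\delta\mathbb Z\cap[-2,2])^2$ define

$$L_y(f)=-(Y-y_0)\log f-(y_1-Y)\log(1-f).$$

We construct predictors $f_{v,y,i}$ of $H_v$ from $X_v$, for $1\le i\le N$, and write $\bar f_{v,y}$ for their average over $i$. At a leaf they all equal the leaf variable.

Process the levels from the deepest upward, using one block for each. At a nonterminal node $v$, an *expert* is a triple $(\Psi,y',y'')$. Its prediction at time $i$ is

$$\Psi(f_{v^+,y',i},\bar f_{v^-,y''}).$$

For each $y$, give the experts weights proportional to the exponential of $-\delta$ times their total loss $L_y$ before time $i$. Let $f_{v,y,i}$ be the weighted mean of their predictions. This function depends on the current block only through its first $i-1$ observations.

The output consists of all $\kappa\bar f_{v,y}$, where $v$ is the top node and $\kappa$ is a grid kernel. At any argument, all these functions can be evaluated together in polynomial time by working up the tree.

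For the analysis, label the states of each nonterminal node so that

$$\Delta_v=\mathbb E(Y|H_v=1)-\mathbb E(Y|H_v=0)\ge0,$$

and at a leaf take the absolute value. The Markov property gives $\Delta_{v^\pm}=\theta^\pm\Delta_v$, so $\Delta_v\le1$. The two conditional means therefore lie in $[-2,2]$. Let $y(v)$ be the nearest grid point. For any $f(X_v)$ with values in $[\delta,1-\delta]$,

$$\big|\mathbb EL_{y(v)}(f)-\Delta_v\{\mathrm{Ent}(H_v|X_v)+R(f)\}\big|\le\ell\delta.\tag{3.2}$$

Fix $v$ and $y=y(v)$. Let $L_{ji}$ and $w_{ji}$ be the loss and weight of expert $j$ at time $i$. We have $|L_{ji}|\le\ell(|Y_i|+2)\le1/\delta$. Applying $e^{-x}\le1-x+x^2$ to the sum of the unnormalized weights gives, for each expert $k$,

$$\sum_{i,j}w_{ji}L_{ji}\le\sum_iL_{ki}+\frac{C\ell}{\delta}+\delta\sum_{i,j}w_{ji}L_{ji}^2 .$$

By Bernstein's inequality the last term is at most $C\ell^2\delta N$ with high probability.

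In each of the other two sums, the term for time $i$ is bounded by $C/(\delta\ell)$ and has conditional variance at most $C\ell^2$. By the martingale form of Bernstein's inequality [Freedman (1975)], replacing these terms by their conditional means costs at most $C\ell^2\delta N$.

Take $k=(\Psi,y(v^+),y(v^-))$, with $\Psi$ supplied by Lemma 3.1 for $f^-=\bar f_{v^-,y(v^-)}$. The same rule works at every time, because $f^-$ was fixed before the current block. Put

$$E_v=\Delta_vN^{-1}\sum_iR(f_{v,y(v),i}).$$

By (3.2) and the convexity of $R$,

$$E_v\le E_{v^+}+E_{v^-}+C\ell^2\delta .$$

At a leaf $E_v=0$. Sum over the nodes and apply (3.1) to the edge leading to the stem. □

## 4. Constructing proxies from the manifest variables

We now use the leaves of a branch to find a variable with large gain for its stem. The construction keeps a *store* of at most $4m$ lists of indicators. Each list $\mathscr L$ has at most $N^C$ members, all functions of $X_v$ for one node $v$, its *support*. For a list and for a family $\mathscr V$ of lists put

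$$\alpha(\mathscr L,H)=\max_{F\in\mathscr L}|\alpha(F,H)|,\qquad S(\mathscr V,H)=\sum_{\mathscr L\in\mathscr V}\alpha(\mathscr L,H)^2 .$$

**4.1. Linear proxies.** Choose one side of an edge of the branch, a stored indicator $G$ and a power of two $\tau\in[\delta,1]$. From each list whose support has all its leaves on that side, take the member $F$ that maximizes $|\hat\rho(F,G)|$. Retain it if this value is at least $\tau$.

On a new block compute the second moment matrix $\hat\Sigma$ of the retained variables $\operatorname{sign}(\hat\rho(F,G))\tilde F$. Form their convex combination $Y$ whose weights $w$ minimize $w^\top(\hat\Sigma+\mathrm{Id})w$.

The *candidates* are the multiples $sY$, for all these choices, and $s\tilde F$, for all stored $F$. Here $s$ runs over the powers of two in $[\delta,\sqrt m]$.

Let $u$ be a nonterminal node or the stem. Let $\mathscr V$ be a nonempty family of stored lists whose supports have disjoint sets of leaves. If $u$ is not the stem, suppose that none of these leaves belongs to $X_{u^+}$. A *fork* is a node $z\ne u$ at which two paths from $u$ to the supports separate.

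At each fork $z$ mark one of the two outgoing directions. The *marked strength* at $z$ is $S(\mathscr V',H_z)$, where $\mathscr V'$ consists of the lists of $\mathscr V$ in that direction. Call $\mathscr V$ *dispersed* if the marks can be chosen so that the marked strengths sum to at most one along each path from $u$ to a support.

LEMMA 4.1. *Suppose $\mathscr V$ is dispersed and $S=S(\mathscr V,H_u)\ge\ell^2\delta|\mathscr V|$. With high probability some candidate is admissible for $H_u$ and has gain*

$$\Delta\ge c\min\Big\{1,\sqrt{S/(\ell\operatorname{Var}H_u)}\Big\}.$$

*If $u$ is not the stem, this candidate does not involve $X_{u^+}$. Also, for any single indicator $F$, some multiple $s\tilde F$ as above is admissible with gain at least $c\min\{1,|\alpha(F,H_u)|/\sqrt{\operatorname{Var}H_u}\}$.*

The proof is given in the Appendix.

**4.2. Filling the store.** Initially the store has one list for each leaf, containing that leaf variable. Process the levels from the deepest upward. At all nonterminal nodes $u$ of the current level perform the following steps in parallel. The regressions use Theorem 3.2 with stem $H_u$, and the selections use Lemma 2.3(ii).

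1. Regress on $X_{u^+}$ each candidate that does not involve $X_{u^+}$. Among all the resulting level sets select one, $F^+$. The instruments are the stored indicators whose supports have no leaves in $X_{u^+}$.
2. Regress the multiples $s\tilde F^+$ on $X_{u^-}$, obtaining a list $\mathscr F^-$ of predictors. Select a level set $F^-$, using $F^+$ as the instrument.
3. Regress the multiples $s\tilde F^-$ on $X_{u^+}$, obtaining a list $\mathscr F^+$.
4. Store $\{F^+\}$ with support $u^+$ and $\{F^-\}$ with support $u^-$. With support $u$, store the list of all level sets of $\Psi(f^+,f^-)$, for all rules $\Psi$ and all $f^\pm\in\mathscr F^\pm$.

The sizes of $\mathscr F^\pm$ do not depend on the previous contents of the store. Hence the exponent in the bound $N^C$ does not grow from one level to the next. The construction takes polynomial time and $C\ell^2$ blocks.

THEOREM 4.2. *With high probability at least one of the following holds for the stem $H$:*

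(i) $I(X;H)\le C\ell^{14}m\delta$;

(ii) *some candidate formed from the final store is admissible for $H$ and has gain at least $c\,t(X,H)/\ell^2$.*

The proof, in the Appendix, follows each heavy path downward. While the side branches explain little variance, Lemma 2.1 shows that explained variances nearly add, so that linear combinations lose little. At the first node where they explain more, they supply a proxy, and Theorem 3.2 deals with everything below. The algorithm need not know which node this is, since it performs the four steps at all of them.

## 5. The risk of feasible estimation

In the statements of this section, and in Section 6, $N$ is the total number of independent observations.

**5.1. An upper bound.**

THEOREM 5.1. *There is a feasible estimator $Q$ such that, for every triadic tree $T$ with $n$ leaves and every $N\ge2$,*

$$\sup_{P\in\mathscr M(T)}\mathbb E\,\mathrm{KL}(P\|Q)\le C\,\frac{n(\log N)^{16}}{\sqrt N}.$$

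*One can also sample from $Q$, and compute its probabilities to relative accuracy $\xi$, in expected time polynomial in $n$, $N$ and $1/\xi$.*

The estimator splits the leaves at a central edge. Each side supplies a proxy from which the other side learns its posterior probability of the separating hidden variable. The two sides are estimated recursively and joined through a contingency table for these two posterior probabilities. The details are in the Appendix.

**5.2. A lower bound.** We use the following form of the bipartite planted clique conjecture [Brennan and Bresler (2020), Conjecture 2.3].

HYPOTHESIS PB. Fix $\eta\in(0,1/2)$, and let $M,m\to\infty$, each bounded by a polynomial in the other. Under the null hypothesis an $M\times m$ matrix consists of independent fair bits. Under the alternative, $\lfloor M^{1/2-\eta}\rfloor$ rows and $\lfloor m^{1/2-\eta}\rfloor$ columns are chosen uniformly, and their common entries are set to one. For every randomized polynomial time test, the difference between its two rejection probabilities tends to zero.

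THEOREM 5.2. *Assume Hypothesis PB, and fix $\gamma>0$ and $D\ge1$. Let $T_n$ be triadic trees with $n$ leaves and let $n\le N=N_n\le n^D$, both sequences being computable in time polynomial in $n$. Put*

$$\varepsilon_n=\tfrac1{32}\min\{1,n^{1-\gamma}/\sqrt N\}.$$

*For every feasible estimator and all large $n$, there is $P\in\mathscr M(T_n)$ under which $h^2(P,Q)>\varepsilon_n$ with probability greater than $1/2$.*

The proof places in the tree many independent copies of the planted distribution studied by Feldman, Grigorescu, Reyzin, Vempala and Xiao (2017). The use of planted cliques for statistical lower bounds follows Berthet and Rigollet (2013).

PROOF. Choose $0<\eta<1/4$ with $(1+2D)\eta<\gamma$. Put

$$M=\lceil N^{1+\eta}\rceil,\quad m=\lceil n^\eta\rceil,\quad k=\lfloor m^{1/2-\eta}\rfloor,\quad \pi=\lfloor M^{1/2-\eta}\rfloor/M,$$

and $b=\min\{\lfloor n/(3m)\rfloor,\lfloor1/\pi\rfloor\}$. Then $\pi\ge cN^{-1/2-2\eta}$. Hence $N\pi\to\infty$ and, for large $n$, $16\varepsilon_n\le b\pi\le1$.

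Root $T_n$ at a leaf. Repeatedly detach a lowest subtree with at least $m$ remaining leaves. Each has fewer than $2m$ leaves, so we obtain $b$ disjoint connected subtrees. Designate $m$ leaves in each.

Let $A=(A_1,\dots,A_b)$, where $A_j$ consists of $k$ designated leaves of subtree $j$. Define $P_A\in\mathscr M(T_n)$ as follows. The hidden nodes in subtree $j$ all equal one Bernoulli$(\pi)$ variable, independently for different $j$. If that variable is one, the leaves in $A_j$ are one. All other leaf values are independent fair bits.

Suppose that, for infinitely many $n$, the estimator has $h^2\le\varepsilon_n$ with probability at least $1/2$ under every $P_A$. We construct a test.

Choose $j$ uniformly and draw the sets $A_i$, $i\ne j$, uniformly. Form $2N$ observations, using the first $2N$ rows of the matrix for the designated leaves of subtree $j$ and simulating all other leaves. Their law $P_0$ under the null hypothesis is known to the test and belongs to the model. Compute $Q$ from the first $N$ observations. Reject if, at one of the remaining observations $x$, the computed value of $Q(x)$ exceeds $2^{k/2}P_0(x)$. By taking medians and imposing a polynomial time limit, we may assume that all values are correct within a factor $2$, except with probability $o(1)$.

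Under the null hypothesis Markov's inequality bounds the rejection probability by $2N2^{-k/2}+o(1)=o(1)$.

Under the alternative, the indicators of the planted rows among the first $2N$ are within $CN/M=o(1)$ in total variation of independent Bernoulli$(\pi)$ variables [Diaconis and Freedman (1980)]. We may therefore regard the data as a sample from $P_A$, with $A$ uniform and $j$ independent of $(A,Q)$.

Let $E_i$ be the event that all leaves in $A_i$ equal one, and let $B=\{x:Q(x)<P_A(x)/4\}$. When $h^2\le\varepsilon_n$, we have $P_A(B)\le4h^2\le b\pi/4$. Also $P_A(\bigcup_iE_i)\ge1-(1-\pi)^b\ge b\pi/2$. Averaging over $j$ gives

$$\mathbb E\,P_A(E_j\setminus B)\ge\pi/8 .$$

Since $P_A(E_j)\le\pi+2^{-k}\le2\pi$, it follows that $P_A(E_j\setminus B)\ge\pi/16$ with probability at least $1/32$. In that case one of the last $N$ observations falls in $E_j\setminus B$ with probability tending to one. There

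$$Q(x)\ge P_A(x)/4\ge\pi2^{k-2}P_0(x),$$

and the test rejects for large $n$. Its power is thus at least $1/32-o(1)$ along a subsequence, contrary to Hypothesis PB. □

## 6. Likelihood methods and a diagnostic

Let $\theta\in[0,1]^d$, $d\le4n$, be the vector of conditional probabilities of the model. For observations $x_1,\dots,x_N$ from $P\in\mathscr M(T)$ put

$$\Lambda(\theta)=\sum_i\log\{P(x_i)/P_\theta(x_i)\}.$$

The following standard bound shows what can be done without a limit on computation.

LEMMA 6.1. *Let $N\ge4$. With probability at least $1-1/N$,*

$$Nh^2(P,P_\theta)\le2\Lambda(\theta)+Cn\log N\quad\text{for all }\theta.$$

*Under the uniform prior, the posterior probability that $\Lambda(\theta)>Cn\log N$ is at most $1/N$. In particular, a maximum likelihood estimate and a posterior draw both have squared Hellinger risk at most $Cn\log N/N$.*

PROOF. For fixed $\theta$ we have $\mathbb Ee^{-\Lambda(\theta)/2}\le e^{-Nh^2/2}$. Markov's inequality and a union bound give $Nh^2\le\Lambda+Cn\log N$ at all points of the grid of mesh $1/N$, with the stated probability. Every $\theta$ has a grid point $\theta'$ with $P_{\theta'}\ge(1-2/N)^{2n}P_\theta$. Then $\Lambda(\theta')\le\Lambda(\theta)+Cn$ and $h^2(P_\theta,P_{\theta'})\le8n/N$, which proves the first assertion.

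If $\theta_0$ is a true parameter, the cube $(1-1/N)\theta_0+[0,1/N]^d$ has prior mass $N^{-d}$, and $\Lambda\le Cn$ on it. Bayes' formula gives the second assertion. □

COROLLARY 6.2. *Under the assumptions of Theorem 5.2, let $\gamma<1/2$ and $N\ge n^{1+\gamma}$. For large $n$, no polynomial time algorithm can do either of the following for every $P\in\mathscr M(T_n)$:*

(i) *return, with probability at least $2/3$, a parameter whose log likelihood is within $N\varepsilon_n/4$ of the maximum;*

(ii) *return a parameter whose law, given the data, is within expected total variation distance $1/3$ of the posterior under the uniform prior.*

PROOF. Here $n\log N=o(N\varepsilon_n)$, and $P_\theta(x)$ can be computed in polynomial time. By Lemma 6.1 either algorithm would give a feasible estimator with $h^2\le\varepsilon_n$ with probability at least $2/3-o(1)$. This contradicts Theorem 5.2. □

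Theorem 5.1 nevertheless allows the result of a numerical search to be checked. Suppose the model is correct, and let $\theta$ be a fitted parameter with coordinates in $[1/N,1-1/N]$. Let $U$ be the mean of $\log(Q/P_\theta)$ over $N$ further observations.

The conditional expectation of $U$ is $\mathrm{KL}(P\|P_\theta)-\mathrm{KL}(P\|Q)$. For the estimator constructed in the Appendix, its terms are bounded in absolute value by $Cn\log N$. Hence

$$\mathbb E\,|U-\mathrm{KL}(P\|P_\theta)|\le Cn(\log N)^{16}/\sqrt N .$$

Thus $U$ measures, to this accuracy, how far the fit falls short of the best explanation in the model. No regularity of the true parameter is required.

## 7. Discussion

Under Hypothesis PB, and for $N$ between $n$ and a fixed power of $n$, the best squared Hellinger risk of a feasible estimator on a given triadic tree is $n^{o(1)}\min(1,n/\sqrt N)$. The same holds for Kullback–Leibler risk when also $N\ge n^2$. The obstruction requires neither an unknown tree nor hidden variables with more than two states.

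Several questions remain. Our upper bound needs the tree to be known, whereas the lower bound applies with or without that knowledge. The estimator is not a member of the model, and we do not know whether the same rate can be attained by feasible estimates of the conditional probabilities themselves. We have not determined the optimal dependence on a total variation error. Finally, the running time is a polynomial of high degree, so the construction shows what is attainable and is not a practical procedure as it stands.

## APPENDIX

### A. Proofs of lemmas and theorems

PROOF OF LEMMA 2.1. We use an expansion familiar from work on reconstruction in trees [Borgs, Chayes, Mossel and Roch (2006)].

Assume $\pi\le1/2$. Let $U,U',U''$ be the posterior means of $H$ given $X$, $X'$ and $(X,X')$, each minus $\pi$. Take expectations under the product of the laws of $X$ and $X'$. The joint law has density $Z=1+UU'/\nu$, and

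$$W:=ZU''=U+U'+\kappa UU',\qquad \kappa=(1-2\pi)/\nu .$$

We must bound $\mathbb EZU''^2$. Since $|U''|\le1-\pi$,

$$ZU''^2=W^2-W^2(Z-1)+ZU''^2(Z-1)^2\le W^2-W^2(Z-1)+(1-\pi)^2Z(Z-1)^2 .$$

Put $s=\mathbb EU^2=\nu r$ and $\mu=\mathbb EU^3\in[-\pi s,s]$, and define $s',\mu'$ likewise. Then

$$\begin{aligned}
\mathbb EW^2&=s+s'+(1-2\pi)^2rr',\\
\mathbb EW^2(Z-1)&=\{2ss'+2\kappa(\mu s'+s\mu')+\kappa^2\mu\mu'\}/\nu,\\
\mathbb EZ(Z-1)^2&=rr'+\mu\mu'/\nu^3 .
\end{aligned}$$

The total coefficient of $\mu\mu'$ is $\pi(2-3\pi)/\nu^3\in[0,2/\nu^2]$, so these terms contribute at most $2rr'$. Since $0\le\kappa\pi\le1$, the other terms contribute at most $s+s'+(2+2\nu)rr'$. Divide by $\nu$. □

PROOF OF LEMMA 2.2. Taking complements, assume $p=\mathbb EF\le1/2$ and $p'=\mathbb EG\le1/2$. By Bernstein's inequality, a probability $q$ is estimated within $C(\delta\sqrt{\ell q}+\ell\delta^2)$. For $q=p$ this is both $o(\sigma_F^2)$ and $O(\ell\delta\sigma_F)$, which gives the first two claims.

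Next, $\mathbb EFG\le4\sigma_F^2\sigma_G^2+|\rho|\sigma_F\sigma_G$ and $\sigma_F\sigma_G\ge\delta$. The error of the sample covariance, divided by $\sigma_F\sigma_G$, is therefore at most

$$C(\ell\delta+\sqrt{\ell\delta|\rho|})\le|\rho|/20+C\ell\delta .$$

Replacing the standard deviations by their estimates gives the result. □

PROOF OF LEMMA 2.3. (i) By symmetry assume $\pi\le1/2$. Let $\tau\in[2\pi,1]$ be the least number with $\mathbb E(M-\tau)_+\le1200\varepsilon$. Put

$$g=\min(M,\tau),\qquad \hat g=\min(f,\tau),\qquad V=\mathbb E(g-\pi)(M-\pi)\ge\mathbb E(g-\pi)^2 .$$

Define $X'$ to have the same law as $X$ and posterior mean $g+a(1-g)$, where $a\in[0,1]$ makes its expectation $\pi$. This is a $2400\varepsilon$-modification, and $r(X',H)\le V/\nu$. It remains to bound $V$.

If $\tau>2\pi$, then $V\ge(\tau-\pi)\mathbb E(M-\tau)_+\ge600\tau\varepsilon$. So if $V<600\tau\varepsilon$, we have $\tau=2\pi$ and $V/\nu\le C\varepsilon$, as required. Assume from now on that $V\ge600\tau\varepsilon$.

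Since $\mathrm{kl}(M\|f)\ge(\sqrt M-\sqrt f)^2$, we have $\mathbb E(\hat g-g)^2\le4\tau\varepsilon$. On $\{M\le2\tau\}$ we have $|M-\pi|\le3|g-\pi|$. On $\{M>2\tau\}$, the inequality $\hat g\ne g$ implies $f<M/2$, and hence $\mathrm{kl}(M\|f)\ge M/12$. Therefore

$$\operatorname{Cov}(\hat g,H)\ge V-6\sqrt{\tau\varepsilon V}-12\tau\varepsilon\ge V/2,\qquad \operatorname{Var}(\hat g)\le4V .$$

Let $F_s$ be the indicator of $\{f>s\}$. Up to an error $\delta^4$, $\hat g$ equals $\delta^4\sum F_s$, summed over the grid points $0\le s<\tau$. For these $s$, Chebyshev's inequality gives $\operatorname{Var}(F_s)\le\min\{1,4V/(s-\mathbb E\hat g)^2\}$. Thus

$$\delta^4\sum_s\sigma_{F_s}\le C(\ell\sqrt V+\delta^4+\tau\sqrt\delta)\le C\ell\sqrt V .$$

If $\alpha^*=\max_s|\alpha(F_s,H)|$, it follows that $V/2\le C\ell\alpha^*\sqrt{\nu V}+\delta^4$. Since $V\ge\delta^2$, we obtain $V/\nu\le C\ell^2\alpha^{*2}$.

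(ii) Let $\beta\ge\sqrt\delta$ be the largest $|\alpha(G,H)|$ among the instruments. By (2.2) and Lemma 2.2, the chosen $F$ satisfies $\alpha^*\beta\le2|\alpha(F,H)|\beta+C\ell\delta$. Hence $\ell^2\alpha^{*2}\le C\ell^2\alpha(F,H)^2+C\ell^4\delta$. □

PROOF OF LEMMA 4.1. Write $H=H_u$ and $\nu=\operatorname{Var}H$. Discard the lists with $\alpha(\mathscr L,H)^2<\ell^2\delta/2$ and divide the others into at most $\ell$ dyadic classes. One class consists of $k$ lists with

$$\beta\le\alpha(\mathscr L,H)<2\beta,\qquad \beta^2\ge\ell^2\delta/8,\qquad k\beta^2\ge S/(8\ell).$$

Discarding further lists if necessary, arrange that $\min\{1/2,S/(8\ell)\}\le k\beta^2\le1$. We shall find an unscaled candidate $Y$ with

$$|\operatorname{Cov}(Y,H)|\ge c\beta\sqrt\nu,\qquad \mathbb EY^2\le C/k.\tag{A.1}$$

If $k=1$, take $\tilde F$ for the best member $F$ of the list.

If $k\ge2$, walk away from $u$, always in the direction containing the most lists of the class. There are at most two relevant directions at each step. So we reach an edge whose far side contains between $k/3$ and $2k/3$ of the lists. This side contains no leaf of $X_{u^+}$. Let $G$ be the best member of a list of the class on the near side.

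Apply (2.2) and (2.3) at the node where the paths from $u$ to this edge and to the support of $G$ separate. Every indicator $F$ of the far side then satisfies

$$\rho(F,G)=\lambda\,\alpha(F,H),$$

with one constant $\lambda$, where $|\lambda|\ge\beta$. Take $\tau\in(|\lambda|\beta/4,|\lambda|\beta/2]$. Note that $|\lambda|\beta\ge\ell^2\delta/8$.

By Lemma 2.2, a member is retained from each list of the class on the far side. Moreover each retained $F$, from whatever list, has $|\alpha(F,H)|\ge\beta/8$, and its estimated sign is correct. Every convex combination therefore satisfies the first part of (A.1).

Consider equal weights on the members retained from the class. If two of them separate at $z$, then

$$|\rho(F,F')|\le4\beta_z^2,\qquad \beta_z=\beta/|\operatorname{Corr}(H_z,H)|.$$

At a fork, the number of lists of the class in the marked direction, times $\beta_z^2$, is at most the marked strength. Charge each pair to its member in the unmarked direction. Since $\mathscr V$ is dispersed, pairs separating at forks contribute at most $4k$ to $\sum|\rho(F,F')|$. Pairs separating at $u$ contribute at most $4k^2\beta^2\le4k$.

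Let $\Sigma$ be the population counterpart of $\hat\Sigma$. Since $|\mathbb E\tilde F|\le C\ell\delta$, the equal weights give $w^\top(\Sigma+\mathrm{Id})w\le C/k$.

The vector of retained variables has at most $4m$ coordinates and squared length at most $4m/\delta$. By the matrix Chernoff inequality [Tropp (2012)], the quadratic forms $\hat\Sigma+\mathrm{Id}$ and $\Sigma+\mathrm{Id}$ agree within a factor $2$, except with probability at most $8m\,e^{-c/(m\delta)}\le8m\,e^{-c\ell^4}$. So the minimizing weights satisfy the second part of (A.1).

Finally, $|sY|\le\sqrt{m/\delta}\le1/(\delta\ell^2)$ for every allowed $s$, and $\delta Y$ is admissible. For the largest allowed $s$ that makes $sY$ admissible, either the gain exceeds $1/2$ or $s\ge c\sqrt k$. The gain is therefore at least $c\min\{1,\sqrt{k\beta^2/\nu}\}$. The same argument with $k=1$ proves the last assertion of the lemma. □

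PROOF OF THEOREM 4.2. Put $\eta=\ell^{-6}$. For the top node $w$ of a heavy path, let $W_w$ be the sum of $m_{w'}$ over the tops $w'$ of heavy paths at or below $w$. Let $d_w$ be the number of levels among these paths. Then $W_w\le\ell m_w$ and $d_w\le\ell$.

We construct by induction a family $\mathscr V_w$ of stored lists, whose supports lie at or below $w$ and have disjoint sets of leaves. Its forks, as seen from above $w$, will be marked so that the marked strengths on any one heavy path sum to at most $5\eta\ell$. We also construct a $2\ell^9\delta W_w$-modification $X_w'$ of $X_w$ relative to $H_w$, such that

$$r(X_w',H_w)\le e^{d_w/\ell}\{\ell^3S(\mathscr V_w,H_w)+\ell^6\delta W_w\}.\tag{A.2}$$

Modifications of disjoint subtrees are generated independently given the variables to which they are attached, so their errors add.

*The stopping node.* Let $u_1=w,u_2,\dots$ be the heavy path. Put

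$$\nu_i=\operatorname{Var}H_{u_i},\qquad \lambda_{ik}=\operatorname{Corr}(H_{u_i},H_{u_k})^2,$$

and, for nonterminal $u_i$,

$$s_i=S(\mathscr V_{u_i^-},H_{u_i}),\qquad r_i=r(X'_{u_i^-},H_{u_i}).$$

By induction and (2.3),

$$r_i\le e^{(d_w-1)/\ell}(\ell^3s_i+\ell^6\delta W_{u_i^-}).\tag{A.3}$$

Let $j$ be the first index at which one of the following holds. If several hold, use the first listed.

(a) $\nu_j<\ell^9m_w\delta$.

(b) $\lambda_{1j}<\delta$.

(c) $u_j$ is a leaf.

(d) $\sum_{i\le j}\lambda_{ij}s_i\ge\eta\nu_j$.

*Above the stopping node.* Group the indices $i<j$ by the integer part of $\log_2(1/\lambda_{1i})$. There are at most $\ell$ groups. If $k$ is the last index in the group of $i$, then $\lambda_{ik}\ge1/2$. For binary variables $\lambda_{ik}\le\nu_i/\nu_k$, so $\nu_k\le2\nu_i$. Since (d) fails at $k$, the sum of $s_i/\nu_i$ over the group is at most $4\eta$. Together with (A.3) and the failure of (a), this gives

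$$\sum_{i<j}s_i/\nu_i\le4\eta\ell,\qquad \sum_{i<j}r_i/\nu_i\le C\ell^{-2}.\tag{A.4}$$

We let $\mathscr V_w$ consist of the families $\mathscr V_{u_i^-}$, $i<j$, and a terminal family $\mathscr V^*$. At a fork $u_i$, $i<j$, mark the direction of $u_i^-$.

Suppose that $X_{u_j}$, after a modification to be chosen, has explained variance $r^*$ for $H_{u_j}$. Apply Lemma 2.1 and (2.3) successively at $u_{j-1},\dots,u_1$. The step at $u_i$ multiplies the contribution from below by at most $1+5r_i/\nu_i$ and adds $r_i$. By (A.4),

$$r(X_w',H_w)\le e^{C\ell^{-2}}\Big(\sum_{i<j}\lambda_{1i}r_i+\lambda_{1j}r^*\Big).\tag{A.5}$$

*Cases* (a), (b) *and* (c). In case (a), replace $X_{u_j}$ by a copy independent of $H_{u_j}$. The error is at most $2\nu_j\le2\ell^9m_w\delta$, and $r^*=0$. In case (b), make no modification, and note that $\lambda_{1j}r^*\le\delta$. In both cases $\mathscr V^*$ is empty. In case (c), let $\mathscr V^*$ consist of the list of the leaf. Then $r^*=1\le2S(\mathscr V^*,H_{u_j})$, since $\nu_j\ge\delta$. In all three cases (A.3) and (A.5) give (A.2).

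*Case* (d). Write $u=u_j$ and $\zeta=\ell^6m_w\delta/2$. Say that a list $\mathscr L$ *summarizes* a vector of leaves if that vector has a $\zeta$-modification relative to $H_u$ with explained variance at most $\ell^3\alpha(\mathscr L,H_u)^2+\zeta$.

The family $\bigcup_{i\le j}\mathscr V_{u_i^-}$ was stored before the current level. It is dispersed as seen from $u$, because a path meets at most $\ell$ heavy paths and $5\eta\ell^2\le1$. Its strength at $u$ is at least $\eta\nu_j\ge\ell^3m_w\delta$.

By Lemma 4.1, Step 1 therefore uses an admissible candidate with gain at least $c\ell^{-7/2}$. By Theorem 3.2 it produces a predictor with excess loss at most $C\ell^{11/2}m_w\delta$. The same family contains an instrument with $\alpha^2\ge\delta$. By Lemma 2.3(ii), $\{F^+\}$ summarizes $X_{u^+}$.

Call an indicator *weak* if $\alpha(F,H_u)^2<\eta\nu_j$. A vector summarized by a weak indicator has, after modification, explained variance at most $2\ell^{-3}\nu_j$. There are three possibilities.

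- If $F^+$ is weak, let $\mathscr V^*$ consist of $\{F^+\}$ and $\mathscr V_{u^-}$, and mark the direction of $u^+$.
- If $F^+$ is not weak, Step 2 uses an admissible multiple with gain at least $c\ell^{-3}$, and $\alpha(F^+,H_u)^2\ge\delta$. So $\{F^-\}$ summarizes $X_{u^-}$. If $F^-$ is weak, let $\mathscr V^*$ consist of $\{F^+\}$ and $\{F^-\}$, and mark the direction of $u^-$.
- If neither is weak, both $\mathscr F^+$ and $\mathscr F^-$ contain predictors of $H_u$ with excess loss at most $C\ell^5m_w\delta$. Apply Lemma 3.1 with $H^\pm=H_u$, and then Lemma 2.3(i). The list stored with support $u$ in Step 4 summarizes $X_u$. Let $\mathscr V^*$ consist of this list.

Using Lemma 2.1 in the first two possibilities, we obtain in all three

$$r^*\le(1+10\ell^{-3})e^{(d_w-1)/\ell}\{\ell^3S(\mathscr V^*,H_u)+\ell^6\delta(W_{u^-}+m_w)\}.$$

With (A.3) and (A.5) this gives (A.2). The new modifications cost at most $2\zeta$. The marked strengths on the path sum to at most $4\eta\ell+\eta$. This completes the induction.

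*The stem.* Let $w$ be the top of the branch, $S=S(\mathscr V_w,H)$ and $\nu=\operatorname{Var}H$. We have a $2\ell^{10}m\delta$-modification $X'$ with

$$r(X',H)\le3(\ell^3S+\ell^7m\delta).$$

Suppose $S<\ell^{10}m\delta$. By (2.1) and the triangle inequality, the law of $(X,H)$ is within squared Hellinger distance $C\ell^{13}m\delta$ of the product of its margins. If $\nu\ge\delta$, their ratio is at most $1/\delta$, and (2.1) gives (i). If $\nu<\delta$, then $I(X;H)\le\mathrm{Ent}(H)\le C\ell\delta$.

Suppose instead that $S\ge\ell^{10}m\delta$. Then

$$2\nu\,t(X,H)\le\sqrt{\nu\,r(X',H)}+4\ell^{10}m\delta\le C\ell^{3/2}\sqrt{\nu S}+4S .$$

Since $t\le1$, this implies $t(X,H)\le C\ell^{3/2}\min\{1,\sqrt{S/\nu}\}$. Lemma 4.1, applied to $\mathscr V_w$, gives (ii). □

PROOF OF THEOREM 5.1. For bounded sample sizes the uniform distribution will do. Otherwise let $N$ again be the block size. We shall use $C\ell^2$ blocks and obtain risk $C\ell^{15}n\delta$, which implies the theorem.

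*Splitting.* The margin $P_D$ on a set $D$ of at least two leaves belongs to the model on the tree spanned by $D$. Some edge divides $D$ into sets $A,B$, each of size at least $|D|/3$. Each side is a branch whose stem is the variable $H$ at one end of this edge. In particular $I(X_A;X_B)\le\log2$.

If $n\delta>\ell^{-4}$, split repeatedly until all sets have size at most $1/(\delta\ell^4)$. Estimate their margins separately and take the product. There are at most $3n\delta\ell^4$ splits, each adding at most $\log2$ to the divergence. So we may assume $n\delta\le\ell^{-4}$.

Now split recursively down to single leaves. For a leaf use its frequencies after adding one to each count, with divergence at most $C\ell^2/N$ with high probability. We show how to join estimates $Q_A,Q_B$ so that, with high probability,

$$\mathrm{KL}(P_D\|Q_D)\le\mathrm{KL}(P_A\|Q_A)+\mathrm{KL}(P_B\|Q_B)+C\ell^{14}|D|\delta.\tag{A.6}$$

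The sizes $|D|$ sum to at most $Cn\ell$. The same blocks can serve all splits, since the sampling bounds below do not involve $Q_A$ or $Q_B$. At the end we mix the estimate with the uniform distribution, giving the latter weight $\delta$. This adds at most $2\delta$ to the divergence and bounds it by $n+\ell$ on the exceptional event. So (A.6) suffices for the risk bound.

*Two statistics.* Apply Theorem 4.2 to each side. Regress every candidate from $B$ on $X_A$, and conversely.

Turn each resulting predictor $f$ into a statistic with $K=\delta^{-1/2}$ values, as follows. Record which of $K$ equal subintervals of its range $[0,\arcsin1]$ contains $\arcsin\sqrt f$. With probability $\delta$, replace the record by a uniform value. Each value then has probability at least $\delta^{3/2}$, whatever the law of the leaves.

Let $Z_A$ arise in this way from $f(X_A)$. Predicting $H$ by the squared sine of the midpoint of the recorded interval, and using (2.1), gives

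$$I(X_A;H|Z_A)\le C\ell\{R(f)+\delta\}.$$

For any pair $Z_A,Z_B$, the chain rule and the contraction inequality give

$$\begin{aligned}
I(X_A;X_B)-I(Z_A;Z_B)&=I(X_A;X_B|Z_A)+I(X_B;Z_A|Z_B)\\
&\le t(X_B,H)\,I(X_A;H|Z_A)+t(X_A,H)\,I(X_B;H|Z_B).
\end{aligned}$$

If Theorem 4.2(ii) holds on both sides, Theorem 3.2 makes this at most $C\ell^5|D|\delta$ for some pair. If Theorem 4.2(i) holds on either side, then $I(X_A;X_B)\le C\ell^{14}|D|\delta$ and any pair will do.

For each pair, let $p$ be its joint law and let $\hat p$ be its table from a new block, with one added to each count. Bernstein's inequality in each cell gives

$$\mathrm{KL}(p\|\hat p)\le\sum(p-\hat p)^2/\hat p\le C\ell^2K^2/N=C\ell^2\delta .$$

It also gives $\hat p_A\le3p_A$ and $\hat p_B\le3p_B$ for the margins. The mean of $\log\{\hat p/(\hat p_A\hat p_B)\}$ over another block is within $C\ell^2\delta$ of $I(Z_A;Z_B)$. Choosing the pair with the largest mean ensures that

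$$I(X_A;X_B)-I(Z_A;Z_B)\le C\ell^{14}|D|\delta.\tag{A.7}$$

*Joining the estimates.* Let $q_A$ be the law of $Z_A$ when $X_A$ has law $Q_A$. From $N^3$ simulated draws obtain $\hat q_A$. It is within a factor $2$ of $q_A$ except with probability $e^{-N}$. Put $a_A=\min(1,18\hat q_A/\hat p_A)$, and do the same for $B$.

Let $\Gamma$ be the table $\hat p(z,z')a_A(z)a_B(z')$, completed to total mass one by adding a multiple of $\hat q_A\otimes\hat q_B$. Define

$$Q_D(x_A,x_B)=\sum_{z,z'}\Gamma(z,z')\,Q_A(x_A|Z_A=z)\,Q_B(x_B|Z_B=z').\tag{A.8}$$

We have $a_A\ge\min(1,3q_A/p_A)$, and $\max\{0,\log(x/3)\}\le\log x+1/x-1$ for $x>0$. Hence

$$\mathrm{KL}(p\|\Gamma)\le\mathrm{KL}(p\|\hat p)+\mathrm{KL}(p_A\|q_A)+\mathrm{KL}(p_B\|q_B).\tag{A.9}$$

The divergence $\mathrm{KL}(P_D\|Q_D)$ is at most that between the two joint laws of $(X_A,X_B,Z_A,Z_B)$. Expanding the logarithm shows that the latter equals

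$$\begin{aligned}
&\mathrm{KL}(P_A\|Q_A)+\mathrm{KL}(P_B\|Q_B)+I(X_A;X_B)-I(Z_A;Z_B)\\
&\qquad+\mathrm{KL}(p\|\Gamma)-\mathrm{KL}(p_A\|q_A)-\mathrm{KL}(p_B\|q_B).
\end{aligned}$$

Now (A.7) and (A.9) give (A.6).

*Running time.* To draw $J\ge N^2$ observations from $Q_D$, first draw $J$ pairs from $\Gamma$. Draw $(X_A,Z_A)$ under $Q_A$ in batches of $100J$, until each value of $Z_A$ has occurred as often as required, and use its first occurrences. Do the same for $B$. The resulting draws are independent and have exactly the law (A.8).

The margins of $\Gamma$ are at most $38q_A$ and $38q_B$, and $Jq_A,Jq_B\ge N$. So one batch on each side suffices except with exponentially small probability, and the expected number of batches on each side is at most two. The recursion has depth $O(\log n)$, and its expected cost grows by a constant factor at each level. It is therefore polynomial. If some $\hat q$ is inaccurate, the expected cost is still at most $2^{C\ell^2}$, and this event has probability at most $2ne^{-N}$.

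Finally, by Bayes' formula, (A.8) is $Q_A(x_A)Q_B(x_B)$ times a sum of nonnegative terms whose only unknown factors are $1/q_A(z)$ and $1/q_B(z')$. These probabilities are at least $\delta^{3/2}$, so simulation gives them to relative accuracy $c\xi/n$ in polynomial time. Multiplying over the splits gives $Q(x)$ to relative accuracy $\xi$. □

## REFERENCES

ALLMAN, E. S., RHODES, J. A. and TAYLOR, A. (2014). A semialgebraic description of the general Markov model on phylogenetic trees. *SIAM J. Discrete Math.* **28** 736–755.

BERTHET, Q. and RIGOLLET, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In *Proceedings of the 26th Conference on Learning Theory*.

BIRGÉ, L. and MASSART, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* **4** 329–375.

BORGS, C., CHAYES, J., MOSSEL, E. and ROCH, S. (2006). The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels. In *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*.

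BRENNAN, M. and BRESLER, G. (2020). Reducibility and statistical-computational gaps from secret leakage. In *Proceedings of the 33rd Conference on Learning Theory* 648–847. Numbering as in arXiv:2005.08099.

CESA-BIANCHI, N. and LUGOSI, G. (2006). *Prediction, Learning, and Games*. Cambridge Univ. Press.

CHOO, D., DAGAN, Y., DASKALAKIS, C. and KANDIROS, A. V. (2023). Learning and testing latent-tree Ising models efficiently. In *Proceedings of the 36th Conference on Learning Theory*. arXiv:2211.13291.

COHEN, J. E., IWASA, Y., RAUTU, G., RUSKAI, M. B., SENETA, E. and ZBAGANU, G. (1993). Relative entropy under mappings by stochastic matrices. *Linear Algebra Appl.* **179** 211–235.

CRYAN, M., GOLDBERG, L. A. and GOLDBERG, P. W. (2001). Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.* **31** 375–397.

DASKALAKIS, C. and PAN, Q. (2021). Sample-optimal and efficient learning of tree Ising models. In *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

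DIACONIS, P. and FREEDMAN, D. (1980). Finite exchangeable sequences. *Ann. Probab.* **8** 745–764.

EVANS, W., KENYON, C., PERES, Y. and SCHULMAN, L. J. (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* **10** 410–433.

FELDMAN, V., GRIGORESCU, E., REYZIN, L., VEMPALA, S. and XIAO, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* **64**, Article 8.

FOROUGHMAND-ARAABI, M.-H. and GOLIAEI, S. (2026). Small maximum likelihood on fixed Cavender–Farris–Neyman trees: an approximation scheme and limits to fully polynomial approximation. arXiv:2611.15784.

FREEDMAN, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

MOSSEL, E. (2001). Reconstruction on trees: beating the second eigenvalue. *Ann. Appl. Probab.* **11** 285–300.

MOSSEL, E. and ROCH, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.* **16** 583–614.

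NATARAJAN, N., DHILLON, I. S., RAVIKUMAR, P. and TEWARI, A. (2013). Learning with noisy labels. In *Advances in Neural Information Processing Systems* **26**.

SETTIMI, R. and SMITH, J. Q. (2000). Geometry, moments and conditional independence trees with hidden variables. *Ann. Statist.* **28** 1179–1205.

SLEATOR, D. D. and TARJAN, R. E. (1983). A data structure for dynamic trees. *J. Comput. System Sci.* **26** 362–391.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

ZWIERNIK, P. and SMITH, J. Q. (2011). Implicit inequality constraints in a binary tree model. *Electron. J. Stat.* **5** 1276–1312.
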